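# Approximation Schemes for the Search Ratio and for Arbitrary Arrival Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A tour starts at a given node, and each node $v$ pays $f_v(C_v)$, where $C_v$ is its arrival time and $f_v$ is any nondecreasing function of its own. Suppose the instance is a weighted tree, or lies in $\Re^d$ for fixed $d$. For every fixed $\epsilon>0$ we find in polynomial time a tour that, traveled at speed $1+\epsilon$, costs no more than the best tour at speed 1. This gives a polynomial time approximation scheme for the deterministic *search ratio* in these spaces. We also prove that the search ratio is strongly NP-hard on weighted trees of depth two. In general metrics we give a $(3+\epsilon)$-approximation for the search ratio, which runs in polynomial time when that ratio is $O(\log n/\log\log n)$.

## 1 Introduction

The *search ratio*, introduced by Koutsoupias, Papadimitriou and Yannakakis [9], is the least $\sigma$ such that some tour reaches every node within $\sigma$ times its distance from the start. It is the worst-case counterpart of the minimum latency problem, which asks for the least sum of arrival times. Computing it is MAX-SNP-hard in general graphs, where doubling with Christofides' tours gives a 6-approximation. The complexity on trees was left unresolved in [9], and we know of no later resolution.

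Much more is known about latency. Arora and Karakostas [2] gave quasipolynomial approximation schemes for trees and Euclidean spaces. Sitters proved NP-hardness on trees [11] and gave polynomial time approximation schemes (PTAS) for trees and the plane [12]. Skachkov and Dorn [13] recently gave an efficient scheme for weighted latency in fixed dimension. By an observation of Tardos (see [2]), such schemes carry over to the *randomized* search ratio. They do not carry over to the deterministic one.

The obstacle is easy to see. Sitters obtains polynomial time by sending the tour back to the start at rare, random moments, which separates the problem into independent parts. This is cheap on average, but it can triple the arrival time of the nodes that come next. If one of them has a deadline, the tour is useless.

We show how to separate the problem while delaying every node only slightly. The result applies to all objectives $\sum_v f_v(C_v)$ with nondecreasing $f_v$, infinite values included. On weighted trees and in $\Re^d$ for fixed $d$, we match the optimum cost using speed $1+\epsilon$, in deterministic polynomial time for fixed $\epsilon$. In these spaces we obtain:

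- a PTAS for the search ratio, and more generally for minimizing $\max_v C_v/D_v$ with arbitrary deadlines $D_v$;
- given deadlines and rewards, a tour that collects at least the optimum reward when the deadlines are stretched by $1+\epsilon$.

For the second problem, Bansal et al. [3] collect an $\Omega(1/\log(1/\epsilon))$ fraction of the optimum with the same stretch, in any metric. Ren and Salavatipour [10] give quasipolynomial schemes in doubling metrics. In single machine scheduling, where there is no travel, the analogue of our theorem is due to Höhn, Mestre and Wiese [8].

The extra speed cannot be removed unless P = NP, since we show that deciding whether a weighted tree has search ratio at most $\sigma$ is strongly NP-hard.

We use two earlier ideas. From [2] we take the freedom to reorder visits within short stretches of the tour. From [12] we take the fact that a much earlier part of the tour can be repeated at negligible cost. The new step is to cut the time axis at *different moments in different regions*. Near its own cut, a region is traveled three times. A fair division argument staggers the cuts so that only a small part of the tour is being tripled at any time.

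The degree of our polynomial depends on $\epsilon$ and $d$, and is large. Our result for general metrics is limited to small search ratios, and we do not improve the 3.59-approximation for latency [5].

### 1.1 Definitions

The input is a metric on a set $V$ of $n$ nodes with a start node $o$. Trees have positive rational edge lengths, and Euclidean instances consist of distinct rational points. A *tour* is an ordering of $V$ beginning at $o$, and $C_v$ is the distance it covers before reaching $v$. We may allow repeated visits, since skipping them delays nobody.

**Search ratio:** Find $\sigma=\min_{\text{tours}}\max_{v\ne o}C_v/d(o,v)$.

**Arrival cost problem:** Each $v\neq o$ has a nondecreasing function $f_v$ with values in $\mathbb Q_{\ge0}\cup\{\infty\}$, which can be evaluated at rationals in polynomial time. Let OPT be the minimum of $\sum_v f_v(C_v)$. A tour is *optimal at speed $s$* if
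$$\sum_v f_v(C_v/s)\le \mathrm{OPT}.$$

**Legs and runs:** A *leg* goes from a first end, through a possibly empty sequence of distinct nodes called its *stops*, to a second end. The ends are nodes, and may also be stops. A *run* of a leg in $A\subseteq V$ is a maximal sequence of consecutive stops lying in $A$.

**Light families:** A *hierarchy* is a recursive partition of $V$, two parts at a time, down to single nodes. A family $\mathcal C$ of subsets of $V$ is *light*, with bound $R(k,\eta)$, if the following holds for all $k$ and $\eta>0$. Given $k$ legs of total length $\Lambda$, we can choose a hierarchy with all its sets in $\mathcal C$, and reorder the stops of each leg, so that each leg

- grows in length by at most $\eta\Lambda$, and
- has at most $R(k,\eta)$ runs in each set of the hierarchy.

## 2 The main idea: Each region gets its own cut

In this section we prove the following theorem. Sections 3 and 4 supply the light families.

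**Theorem 1** *Consider a class of instances for which a light family can be listed in polynomial time, with a bound $R$ that depends only on the class. For every fixed $\epsilon>0$, a tour that is optimal at speed $1+\epsilon$ can be found in deterministic polynomial time.*

We achieve speed $(1+18\epsilon)(1+\epsilon)$, which suffices. Assume that $1/\epsilon\ge20$ is an integer, that OPT is finite, and, by scaling, that $d(o,v)\ge1$ for all $v\neq o$. A *constant* is a number that depends only on $\epsilon$ and the class. Put $t_i=(1+\epsilon)^i$ and
$$h=\lceil\log_{1+\epsilon}\epsilon^{-2}\rceil,\qquad q=8h/\epsilon^2,\qquad M=qh .$$
Let $I$ be the least positive multiple of $M$ such that $t_{I-1}$ is at least $n$ times the diameter. It is polynomial in the input size. The indices $0,\dots,I-1$ are called *slots*. We often use the bound
$$\sum_{j\le i}\epsilon^2t_j\le2\epsilon t_i. \tag{1}$$

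**Requests.** Let $g_v(i)=f_v(t_i)$ for $-1\le i<I-1$, and let $g_v(I-1)=\infty$. For each $v\ne o$ and slot $i$, create a *request* $(v,i)$ with penalty $g_v(i)-g_v(i-1)$, taken to be infinite if $g_v(i)$ is.

Fix an optimum tour, with arrival times $C^*_v$. It *misses* $(v,i)$ if $t_i<C_v^*$. The penalties telescope, so those it misses total at most
$$\Pi=\mathrm{OPT}-\sum_v g_v(-1).$$

It suffices to find a walk for which the requests with $(1+18\epsilon)t_i<C_v$ have total penalty at most $\Pi$. Such a walk visits every node, since the last penalties are infinite. If the requests of $v$ in question are $0,\dots,j$, where $j=-1$ is allowed, then $C_v\le(1+18\epsilon)(1+\epsilon)t_j$. At the claimed speed, $v$ pays at most $g_v(j)$, which is $g_v(-1)$ plus those penalties.

**Forgetting the distant past.** We would like each request to be met by a recent visit. We can afford to repeat an old visit only when the tour passes near $o$, so we keep track of the slots in which it does.

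Given a set $Z$ of slots, call slot $i$ *open* for $v$ if $i\in Z$ or $d(o,v)>\epsilon^2t_i$. Slot 0 is always open. Merge each request $(v,j)$ into $(v,i)$, where $i\le j$ is the last open slot, and add up the penalties. We call the results *$Z$-requests*. Merging only makes deadlines earlier, so it suffices to achieve penalty $\Pi$ for the $Z$-requests of any one set $Z$.

**Lemma 2** *There are a set $Z$ and legs $P_0,\dots,P_{I-1}$ that form a walk from $o$, such that $\sum_{j\le i}|P_j|\le(1+8\epsilon)t_i$ for all $i$, and the following holds. Call a $Z$-request $(v,i)$ covered if $v$ is a stop of some $P_j$ with $i-h<j\le i$. Then the uncovered $Z$-requests have total penalty at most $\Pi$.*

**Proof:** Let the stops of $P_j$ be the nodes with $t_{j-1}<C^*_v\le t_j$, in the optimum order. The leg begins where $P_{j-1}$ ends (at $o$ if $j=0$) and ends at its last stop. If it has no stops, it stays put.

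Put $j$ in $Z$ if some stop of $P_j$ is within $\epsilon^2t_j$ of $o$. At one such stop, insert a detour that goes to $o$, follows the optimum tour through all nodes with $C_v^*\le\epsilon^2t_j$, and comes back. Then delete repeated stops of $P_j$. The detour has length at most $4\epsilon^2t_j$, so (1) gives the length bound.

Consider a $Z$-request $(v,i)$, and let $t_{j-1}<C^*_v\le t_j$. By the choice of $Z$, slot $j$ is open for $v$. If $i<j$, then all requests merged into $(v,i)$ precede slot $j$, so the optimum tour misses them. If $j\le i<j+h$, the request is covered by $P_j$. If $i\ge j+h$, then $d(o,v)\le C_v^*\le\epsilon^2t_i$. Since $i$ is open for $v$, it lies in $Z$, and the detour of $P_i$ visits $v$. □

**Cutting.** Each slot now interacts only with its $h$ nearest neighbors on either side, but these interactions form one long chain. We next break the chain.

Let *zone* $b$ consist of slots $bM,\dots,(b+1)M-1$. Divide each zone into $q$ *windows* of $h$ consecutive slots. A *cut* of zone $b$ is a partition of $V$ into *pieces*, each of the form $C$ or $C\setminus C'$ with $C,C'\in\mathcal C$, together with an assignment of each piece to a window of the zone.

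The cuts sort the $Z$-requests into *blocks*. A request $(v,i)$ with $i$ in zone $b$ goes to block $b+1$ if $i$ comes after the window of $v$'s piece. Otherwise it goes to block $b$.

**Lemma 3** *There is a constant $N$ with the following property. We can choose a cut of each zone with at most $N$ pieces, and replace each $P_j$ by a chain of at most $N$ legs between the same ends, of total length at most $|P_j|+2\epsilon^2t_j$. Each new leg in zone $b$ belongs to block $b$ or block $b+1$. For every covered $Z$-request $(v,i)$, some leg of the same block, in a slot $j\le i$, stops at $v$.*

**Proof:** Fix zone $b$. Its $M$ legs have total length at most $2t_{(b+1)M}$. Apply lightness with $\eta=\epsilon^2/(2(1+\epsilon)^M)$. Each $P_j$ grows by at most $\epsilon^2t_j$, so it still has length at most $2t_j$. It now has at most $R=R(M,\eta)$ runs in each set of a hierarchy.

*Choosing the pieces.* For each leg $P_j$ of the zone and each of its stops $v$, add to the *weight* of $v$ the length of the step into $v$, divided by $t_j$. The total weight is at most $2M$.

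Let $\theta=\epsilon^2/4$, and call a set of the hierarchy *heavy* if it weighs more than $\theta/2$. If $V$ is not heavy, it is the only piece. Otherwise the heavy sets form a subtree of the hierarchy with at most $4M/\theta$ leaves. This subtree splits into at most $8M/\theta$ maximal nonbranching chains $C_1\supset\dots\supset C_p$.

No set $C_i\setminus C_{i+1}$ is heavy. So we can merge consecutive ones into pieces $C_i\setminus C_{i'}$ of weight at most $\theta$, where all but the last piece of each chain weigh more than $\theta/2$. The nodes that remain lie in the minimal heavy sets. Such a set becomes one piece if it is a single node, and otherwise its two children become pieces. There are at most $20M/\theta$ pieces in all.

A run in $C\setminus C'$ begins either at the start of a run in $C$ or just after a run in $C'$. Hence each $P_j$ has at most $2R$ runs in each piece.

*Assigning the pieces.* Define the *load* of a piece $A$ on a window as
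$$\sum_{j\text{ in the window}}\frac{\text{total length of the runs of }P_j\text{ in }A}{t_j}.$$
This is at most $\theta$: it is bounded by the weight of $A$, and it is zero if $A$ is a single node. All the pieces together put load at most $2h=q\theta$ on any one window.

We use the moving knife procedure [7], adapted to dividing chores. Line up the pieces in any order. Each window marks the longest prefix whose load on it is at most $2\theta$. A window with the longest marked prefix takes that prefix and leaves, and we repeat with the remaining windows and pieces.

If pieces remain after a round, then each marked prefix had load more than $\theta$ on the window that marked it. So the prefix taken has load more than $\theta$ on every remaining window. After $q-1$ rounds, the last window can therefore take all that is left. Thus every window receives load at most $2\theta$.

*Forming the legs.* Break $P_j$ into its runs in the pieces, joined by legs without stops. Legs without stops go to block $b$. For a run in piece $A$ there are three cases.

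- If $j$ precedes the window of $A$, the run becomes a leg of block $b$.
- If $j$ follows that window, it becomes a leg of block $b+1$.
- If $j$ lies in that window, we travel the run as a leg of block $b$, return directly to its first node, and travel it again as a leg of block $b+1$.

The third case adds at most $2\cdot2\theta t_j=\epsilon^2t_j$ to slot $j$ in total. The number of legs per slot is bounded by a constant.

Finally, let $(v,i)$ be covered by $P_j$, with $j$ in zone $b$. Let the window of $v$'s piece in this zone be $[\tau-h,\tau)$. If $i<\tau$, the request is in block $b$. Since $j\le i<\tau$, a copy of the run through $v$ is in block $b$ too.

If $i\ge\tau$, then $j>\tau-h$, so a copy of the run is in block $b+1$. The request is also in block $b+1$. This is clear if $i$ is in zone $b$. Otherwise $i<j+h$ lies in the first window of zone $b+1$, and so does not come after any window of that zone. □

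### 2.1 Reduction to Routing a Constant Number of Vehicles

Once the ends and lengths of the legs are known, the blocks are independent of each other. Each is a vehicle routing problem with one vehicle per leg. The reduction in [2] needs $O(\log n/\epsilon)$ vehicles at once, whereas a block has only a constant number.

**Lemma 4** *Fix $k$ and $0<\eta\le1$. Suppose we are given the ends of $k$ legs, length budgets totaling at most $\Lambda$, and for each node $v$ and set $S$ of legs a cost $c_v(S)\in\mathbb Q_{\ge0}\cup\{\infty\}$, paid if exactly the legs in $S$ stop at $v$. In polynomial time we can either report that the budgets cannot be met, or find legs that exceed their budgets by at most $2\eta\Lambda$ each and cost no more than any legs within the budgets.*

**Proof:** Round all distances down to multiples of $\eta\Lambda/(n+1)$. This changes the length of a leg by at most $\eta\Lambda$.

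A *state* of $C\in\mathcal C$ lists, for each leg, at most $R(k,\eta)$ ordered pairs of nodes of $C$ and a rounded length of at most $2\Lambda$. There are polynomially many states. A *realization* gives each leg disjoint paths inside $C$, with the listed first and last nodes and the listed total rounded length. Its cost is the sum of the costs $c_v$ over $v\in C$.

We store one realization per state, processing the sets in order of size. Single nodes are handled directly. For a larger $C$, try every partition into two members of $\mathcal C$, every pair of stored realizations, and each of the constantly many ways to concatenate some of their paths. Keep the cheapest result for each state.

At $V$, consider the states with at most one path per leg, and attach the ends of the legs. Return the cheapest one in which no rounded length exceeds its budget by more than $\eta\Lambda$. The true excess is at most $2\eta\Lambda$.

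Now take any legs within the budgets, and reorder them using lightness. This preserves their cost. Their runs in a set of the hierarchy are concatenations of their runs in its two children. By induction up the hierarchy, the table holds a realization of each corresponding state that is at least as cheap. The state at $V$ passes the final test. □

**Proof of Theorem 1:** Let $u_b=\epsilon^2t_{bM}/N$. A *plan* for zone $b$ specifies:

1. the members of $Z$ in the zone, and the first member of $Z\cup\{I\}$ after the zone;
2. a cut with at most $N$ pieces;
3. for each slot, a sequence of between 1 and $N$ legs, described only by their ends, their blocks ($b$ or $b+1$) and their budgets, where consecutive legs of the zone share an end;
4. a starting time.

The budgets and the starting time are nonnegative multiples of $u_b$. For each slot $i$ of the zone, the starting time plus the budgets through slot $i$ must be at most $(1+16\epsilon)t_i$. There are polynomially many plans. Item 1 determines the $Z$-requests of the zone and their penalties, and item 2 determines their blocks.

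Plans for consecutive zones are *compatible* if they agree about $Z$, the second begins at the node where the first ends, and the second starts no earlier than the first one's starting time plus all its budgets. The plan for zone 0 must begin at $o$, and the plan for the last zone must name $I$ in item 1.

Compatible plans for zones $b-1$ and $b$ determine all requests and leg descriptions of block $b$. (The first and last blocks need only one plan.) Let $c_v(S)$ be the total penalty of the requests $(v,i)$ in the block for which $S$ has no leg in a slot $j\le i$. The block has at most $2MN$ legs, whose budgets total at most $\Lambda=2t_{(b+1)M}$. Apply Lemma 4 with the constant $\eta=u_{b-1}/(2\Lambda)$, and call the resulting cost the *price* of the block. The price is infinite if no legs are returned.

A shortest path computation finds a compatible sequence of plans of least total price. We output the concatenation of the corresponding legs.

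Each leg in zone $b$ exceeds its budget by at most $u_b$. By (1), the walk completes slot $i$ by time $(1+18\epsilon)t_i$. So every $Z$-request not paid for in the price is met by that time.

It remains to show that some sequence has price at most $\Pi$. Take the legs of Lemma 3. Round their lengths up to obtain budgets, and round the starting times up as needed. Compared with Lemma 2, slot $j$ has gained at most $2\epsilon^2t_j$ from Lemma 3 and at most $2\epsilon^2t_j$ from rounding. By (1), the total through slot $i$ is at most $(1+16\epsilon)t_i$, so these are valid, compatible plans. By Lemmas 3 and 4, their price is at most the penalty of the uncovered requests, which is at most $\Pi$. □

## 3 The Tree Case

On a tree, one hierarchy serves all legs, and reordering costs nothing.

**Theorem 5 (Structure theorem for trees)** *Every weighted tree has a light family of fewer than $2n$ sets, computable in polynomial time, with $R=2$.*

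**Proof:** Root the tree at $o$ and order the children of each node. Let $T(v,i)$ consist of $v$ and the subtrees of its first $i$ children, for $i\ge0$. These sets form a hierarchy, which we take as $\mathcal C$.

Consider a leg with ends $s,t$, and let $H$ be the smallest subtree containing its ends and stops. The leg has length at least $2|H|-d(s,t)$. This length is attained by following the path from $s$ to $t$ and exploring the rest of $H$ depth first along the way. At each node, explore the side branches in the order of the children, with the branch toward the parent last. List each stop when it is first reached.

Every branch at $v$ lies wholly inside or wholly outside $T(v,i)$. If the walk avoids $v$, it therefore has at most one run in $T(v,i)$. Otherwise it consists of an initial part in one branch, the node $v$, excursions inside $T(v,i)$, excursions outside it, and a final part in one branch. This gives at most two runs. □

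So Theorem 1 applies to trees. The next theorem shows that it cannot hold with $\epsilon=0$ unless P = NP.

**Theorem 6** *It is strongly NP-hard to decide whether a weighted tree has search ratio at most a given $\sigma$, even if every node is at most two edges from the start.*

**Proof:** We reduce from *interval packing*, which Chrobak et al. [6] proved strongly NP-complete. We are given $N$ open intervals $(s_i,e_i)$ with positive integer weights $w_i$, and integers $W$ and $k\le N$. The question is whether some $k$ of the intervals have total weight at most $W$ at every point. (Here $N$ is unrelated to Section 2.) We may assume that the endpoints are even integers in $[0,m]$, where $m=4N$. It then suffices to check the odd integer points. Put
$$L=Nm+m+2,\qquad U=(3N+3)L,\qquad H=2WU+6NL .$$

A node has *level* $j$ if its distance from $o$ is $L+j$. Its deadline is then $D_j=\sigma(L+j)$. Every node will be at distance less than $2L$ from $o$.

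For each interval $i$, attach a *hub* to $o$ by an edge of length $L+s_i$. Attach $\lceil w_iU/(e_i-s_i)\rceil$ leaves to this hub by edges of length $e_i-s_i$. These leaves have level $e_i$, and their edges have total length between $w_iU$ and $w_iU+m$. Attach one more node $z$ to $o$ by an edge of length $L+m$. Let $G$ be twice the total length of all edges so far, and set $\sigma=G+H+10L$.

Write $B_j$ for twice the total length of the parent edges of nodes of level at most $j$. For $j=0,\dots,m$ in turn, attach to $o$ as many *filler* leaves of level $j$ as possible subject to $B_j\le D_j-H$. By the choice of $\sigma$, this inequality holds before any of them are added. Afterwards,
$$D_j-H-4L<B_j\le D_j-H. \tag{2}$$

Finally, let $Y=2(N-k)L+2Nm$. Attach leaves to $z$ by unit edges until
$$D_{m+1}-B_{m+1}+(L+m+1)\in\{Y,Y+1\}. \tag{3}$$
This is possible, with at least one leaf, because the left side starts above $Y+2$ and drops by 2 with each leaf. The size of the tree and all numbers are polynomially bounded.

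*Suppose a set $S$ of $k$ intervals fits.* Proceed in rounds $j=0,\dots,m$. In round $j$, visit all unvisited nodes of level $j$, with one excursion from $o$ for each branch that contains any. On reaching hub $i\in S$, also visit all its leaves. End round $m$ at $z$, and then visit the leaves of $z$.

After round $j$, the leaves visited ahead of their level belong to intervals of $S$ that contain $j+\frac12$. Each interval outside $S$ causes one extra trip along its hub edge. So round $j$ ends by time
$$B_j+2(WU+Nm)+4NL\le B_j+H\le D_j .$$
The whole walk has length $B_{m+1}+2\sum_{i\notin S}(L+s_i)-(L+m+1)$, which is at most $D_{m+1}$ by (3). All deadlines are met.

*Conversely, suppose a walk along the tree meets all deadlines.* End it at its last new node. Let $S$ be the set of intervals whose hub it enters from $o$ only once. If we extend the walk back to $o$, it uses every edge at least twice, and the hub edges of intervals outside $S$ at least four times. Hence
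$$B_{m+1}+2L(N-|S|)-(L+m+1)\le D_{m+1}.$$
By (3), $2L(N-|S|)\le Y+1<2L(N-k+1)$, so $|S|\ge k$.

Fix an odd $j<m$. Let $x$ be the last node of level at most $j$ to be reached, and let $T\le D_j$ be its arrival time. Returning from $x$ to $o$ shows that $T+2L\ge B_j$. By (2), $T>D_j-H-6L>D_{j-1}$. So $x$ has the odd level $j$, and must be a filler.

At time $T$ the walk has therefore entered and left the branch of every $i\in S$ with $s_i<j$. It never returns to these branches, so it has visited all their leaves. Thus
$$B_j+2U\sum_{i\in S:\ s_i<j<e_i}w_i\ \le\ T+2L\ <\ B_j+H+6L\ =\ B_j+2U(W+1).$$
So $S$ has weight at most $W$ at every odd point. □

## 4 The Euclidean Case

We use Arora's Structure Theorem [1] in the following form. It is stated there for tours. Its proof applies equally to paths, and it is used that way in [2, 12].

*For all $d$ and $c$ there is a number $r=r(d,c)$ with the following property. Take a polygonal path through points of a grid in $\Re^d$, and a randomly shifted dissection of a bounding cube, whose smallest cubes contain at most one grid point each. Then there is a path with the same ends, through the same points, that crosses each facet of each dissection cube at most $r$ times. Its expected length is at most $1+1/c$ times the original length.*

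The size of the bounding cube affects only the number of portals in [1], and we make no use of portals.

**Theorem 7 (Structure theorem for Euclidean instances)** *For fixed $d$, every set of $n$ points in $\Re^d$ has a light family of $n^{O(d)}$ sets, computable in polynomial time, with a bound $R(k,\eta)$ independent of the points.*

**Proof:** Call a product of $d$ sets a *box* if each factor is an interval or the complement of one. (Complements allow for cubes that wrap around.) Let $\mathcal C$ consist of the nonempty intersections of $V$ with boxes.

Take $k$ legs of total length $\Lambda$. If $\Lambda=0$, each has at most one stop, and any hierarchy of boxes will do. Otherwise round the points, coordinate by coordinate, to a grid so fine that no possible leg changes in length by more than $\min(\eta,1)\Lambda/(4k)$. The rounded legs have total length at most $2\Lambda$.

Apply Arora's theorem to each rounded leg with $c=4/\eta$. By linearity of expectation, as in [2], some shift increases their total length by at most $\eta\Lambda/2$. (Here we count only increases, which is what the proof in [1] bounds.)

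Turn this dissection into a hierarchy. Split each cube one coordinate at a time, and assign each point according to its rounded position. Separate points with the same rounded position by further axis-parallel cuts. Discard empty and repeated sets. Rounding is monotone in each coordinate, so all these sets lie in $\mathcal C$.

Reorder the stops of each leg by the first visit of the modified path to their rounded positions. Break ties by the left-to-right order of the hierarchy. After undoing the rounding, each leg has grown by at most $\eta\Lambda$.

A leg has at most $2dr+1$ runs in a dissection cube. An intermediate set is a union of at most $2^d$ cubes, and a set within one rounded position has at most one run. So $R=2^d(2dr+1)$ suffices. □

The grid and the random shift appear only in this proof. The algorithm works with $\mathcal C$ directly and is deterministic.

**Corollary 8** *Fix $\epsilon>0$ and $d$. On weighted trees and in $\Re^d$, each of the following can be found in deterministic polynomial time.*

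1. *For the arrival cost problem, a tour that is optimal at speed $1+\epsilon$.*
2. *Given positive deadlines $D_v$, a tour that minimizes $\max_vC_v/D_v$ within a factor $1+\epsilon$. In particular, the search ratio has a PTAS.*
3. *Given deadlines and nonnegative rewards, a tour in which the nodes with $C_v\le(1+\epsilon)D_v$ have at least as much reward as any tour collects on time.*

**Proof:** Part 1 follows from Theorems 1, 5 and 7.

For part 2, let $f_v(t)$ be $0$ if $t\le sD_v$ and infinite otherwise. Whenever $s$ is at least the optimum ratio, part 1 returns a tour of ratio at most $(1+\epsilon)s$. Let $s_0=\max_v d(o,v)/D_v$. The optimum ratio is at least $s_0$. It is at most $2ns_0$, as we see by visiting the nodes in order of distance from $o$. Try the powers of $1+\epsilon$ covering this range, keep the best tour, and rescale $\epsilon$.

For part 3, let $f_v(t)$ be $0$ if $t\le D_v$ and the reward of $v$ otherwise. □

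## 5 The metric case

We have no light family for general metrics. For the search ratio, however, nearby nodes have nearly equal deadlines. We can therefore serve them together, and only a few such groups are in play at any time.

**Theorem 9** *Let $0<\epsilon\le1$. In any metric with search ratio $\sigma$, a tour of ratio at most $(3+\epsilon)\sigma$ can be found in time $2^{O(\epsilon^{-1}\sigma\log(2\sigma))}$ times a polynomial in the input size.*

**Proof:** Put $\delta=\epsilon/40$ and $\rho(v)=d(o,v)$. Root a minimum spanning tree at $o$, and let $e(X)$ be the total length of the parent edges of the nodes in $X$. We use an observation of Bird [4]:
$$\text{every walk from $o$ through all of $X$ has length at least } e(X). \tag{4}$$
Indeed, replacing those parent edges by the walk leaves the graph connected.

*Chunks.* Call $v$ a *top* if its parent edge is longer than $\delta\rho(v)$, and delete all such edges. This isolates $o$. Each remaining child $c$ of a node $v$ has $\rho(c)\le2\rho(v)$.

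Process the nodes bottom up, ensuring that the edges left below a processed node $v$ have total length less than $\delta\rho(v)$. When we reach $v$, the branch through a child $c$ has length at most $2\delta\rho(c)\le4\delta\rho(v)$. While the branches at $v$ total at least $\delta\rho(v)$, remove a minimal collection of them with that much length. Its nodes other than $v$ form a *chunk* anchored at $v$. If $v$ is a top, then $v$ and whatever remains below it form one more chunk anchored at $v$.

The chunks partition $V\setminus\{o\}$. Let $\rho_X$ be the distance from $o$ to the anchor of chunk $X$. By construction, $X$ and its anchor are spanned by a tree $T_X$ with
$$|T_X|\le\min\{e(X),\,5\delta\rho_X\},\qquad e(X)\ge\delta\rho_X .$$
In particular, $|\rho(v)-\rho_X|\le5\delta\rho_X$ for all $v\in X$.

For any $a>0$, the optimum tour finishes all chunks with $\rho_X\in[a,2a]$ by time $4\sigma a$. By (4), there are at most $4\sigma/\delta$ such chunks.

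*Schedules.* A *schedule* serves the chunks one at a time. To serve $X$, it goes to an entry node in $X$ and walks around $T_X$ back to that node. Call the schedule *$s$-timely* if it finishes every $X$ by time $s\rho_X$. Its ratio is then at most $s/(1-5\delta)$.

Order the chunks by the time at which the optimum tour completes them, and enter each at the node that completes it. Suppose the optimum tour completes $X$ at time $t$. Our travel between entry nodes up to $X$ is at most $t$. By (4), our walks around the trees total at most $2t$. Since $t\le\sigma(1+5\delta)\rho_X$, this schedule is $3\sigma(1+5\delta)$-timely.

*Finding a schedule.* For a given $s\ge1$, use forward dynamic programming. A state consists of the set of finished chunks and the last entry node, and we keep the earliest time $t$ at which it can be reached. Discard the state if its last chunk, or any unfinished chunk, has $s\rho_X<t$.

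In a surviving state that is not final, let $a$ be the least $\rho_X$ of an unfinished chunk. Every finished chunk has $\rho_X\le t\le sa$, because the walk has passed its anchor. So the finished set is determined by $a$ and a subset of the chunks with $\rho_X\in[a,sa]$. There are at most $(4\sigma/\delta)(1+\log_2s)$ such chunks, which gives the time bound for $s=O(\sigma)$.

Try $s=1,(1+\delta),(1+\delta)^2,\dots$ until a schedule is found. Its ratio is at most
$$\frac{3(1+5\delta)(1+\delta)}{1-5\delta}\,\sigma\le(3+\epsilon)\sigma. \qquad\square$$
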